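# A stochastic moving ball method with anchored multipliers: upper and lower complexity bounds for smooth nonconvex constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of single constraints are needed to find a feasible $\epsilon$-KKT point of a problem with $m$ inequality constraints. The objective and the constraints may be nonconvex. We assume bounded Lipschitz gradients, an objective bounded below and a uniform extended Mangasarian–Fromovitz condition. Methods that evaluate every constraint at every step use $\mathcal O(m\epsilon^{-2})$ queries. We give a randomized method whose expected number of queries is, up to logarithms,
$$\min\{\sqrt m\,\epsilon^{-2}+m\epsilon^{-5/3},\ \ \epsilon^{-3}+m\epsilon^{-3/2}\}.$$
We also prove that, in high dimension, every randomized method needs $\Omega(\sqrt m\,\epsilon^{-2}+m\epsilon^{-3/2})$ queries. Up to logarithms, the optimal complexity is therefore $\sqrt m\,\epsilon^{-2}$ for $m\le\epsilon^{-2/3}$ and $m\epsilon^{-3/2}$ for $m\ge\epsilon^{-3/2}$. Between these ranges a gap of at most $\epsilon^{-1/6}$ remains. If the constraints are sampled from an arbitrary family, a sample can be queried repeatedly, and a violation probability $\tau\le1/7$ is allowed, the optimal complexity is $\tau^{-1}\epsilon^{-3}$ up to logarithms. The upper bounds rest on a multiplier rule under which changes of the multipliers, on every dyadic time scale, are paid for by the decrease of a potential.

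## 1 Introduction

This paper studies the problem
$$\min_{x\in\mathcal Y\subseteq\mathbb R^n} f(x)\quad\text{subject to}\quad h(x,\xi)\le0\quad\forall\xi\in\Omega, \tag{1}$$
where $\mathcal Y$ is a simple closed convex set, and $f$ and $h(\cdot,\xi)$ are smooth and possibly nonconvex. The index set $\Omega$ either has $m$ elements or is accessed by sampling. A *query* returns the values and gradients of $f$ and of one constraint at one point of $\mathcal Y$. We count the queries needed to find an approximate KKT point.

*Motivation.* The moving balls approximation method of Auslender, Shefi and Teboulle [2] handles nonconvex constraints, but it evaluates all of them at each step. Singh and Necoara [1] designed a stochastic version that uses one constraint per step, with chance constrained programs among its motivations. Their analysis needs convexity and a linear regularity condition, whose constant can grow linearly with $m$. This leaves open how much sampling can save in the nonconvex setting of [2].

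For an *average* of $m$ smooth functions, sampling saves a factor $\sqrt m$ [7]. Constraints are harder. Each one must hold individually, and their weights in the Lagrangian are unknown and change along the iterations.

*Related work.* Deterministic methods of moving balls type reach an $\epsilon$-KKT point with $\mathcal O(\epsilon^{-2})$ full evaluations when the multipliers are bounded [3]. This amounts to $\mathcal O(m\epsilon^{-2})$ queries. Nonconvex constraints are sampled in the primal-dual method of [4] and in the penalty method of [5]. The latter allows noisy evaluations and has complexity of order $\epsilon^{-5}$. For equality constraints given as expectations, which is a different problem, [6] obtains $\mathcal O(\epsilon^{-3})$. We know of no published bound below $m\epsilon^{-2}$ for (1) under our assumptions when all constraints must be satisfied.

The closest complexity results concern the maximum of $m$ *convex* functions [9, 10]. From [10] we take the idea of sampling with weights computed from models that are valid in a ball. From [9] we take the idea of hiding each link of a hard instance in a random function.

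Several other tools are known:

- recursive gradient estimators [7, 8] and their arrangement on a binary tree [11, 12];
- sigmoid multipliers [16] and shifted constraint levels [3];
- chain constructions for nonconvex lower bounds [14, 15].

Spreading a hidden direction over all components, as our first hard instance does, is an idea from lower bounds for finite sums. Our anchors resemble recursive regularization [13], but they act on constraint values, and their gradients become part of the multipliers.

*Contributions.* Under Assumptions 1 and 2 below (smoothness, boundedness and a uniform constraint qualification), we prove the following bounds. Constants and logarithms are omitted. The lower bounds hold for small $\epsilon$ and large dimension.

| Constraints | Lower bound | Upper bound |
|---|---|---|
| $m\le\epsilon^{-2/3}$ | $\sqrt m\,\epsilon^{-2}$ | $\sqrt m\,\epsilon^{-2}$ |
| $\epsilon^{-2/3}<m<\epsilon^{-3/2}$ | $\sqrt m\,\epsilon^{-2}+m\epsilon^{-3/2}$ | $\min\{m\epsilon^{-5/3},\epsilon^{-3}\}$ |
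| $m\ge\epsilon^{-3/2}$ | $m\epsilon^{-3/2}$ | $m\epsilon^{-3/2}$ |
| sampled, violation probability $\tau\le1/7$ | $\tau^{-1}\epsilon^{-3}$ | $\tau^{-1}\epsilon^{-3}$ |

$(i)$ At high accuracy, the full $\sqrt m$ saving is available for hard nonconvex constraints, and no larger saving is possible. The two bounds match up to constants when $m\le\epsilon^{-2/3}/\log^4(1/\epsilon)$.

$(ii)$ All upper bounds come from one scheme, the *Anchored Moving Ball* (AMB) algorithm. It needs no feasible starting point and no linear regularity.

$(iii)$ The lower bounds hold for all randomized algorithms, including those that choose constraints adaptively. We do not close the gap in the second row.

*Content.* Section 2 states the assumptions, and Section 3 describes AMB. Section 4 proves the upper bounds and Section 5 the lower bounds.

## 2 Notations and assumptions

The set $\Omega$ carries a probability distribution $\mathbf P$, which is uniform when $|\Omega|=m$. All functions of $\xi$ are measurable. We write $\mathbb E_\xi$ for the integral with respect to $\mathbf P$, and $\mathbb E$ for the expectation over the randomness of an algorithm. The tangent and normal cones of $\mathcal Y$ are $T_{\mathcal Y}(x)$ and $N_{\mathcal Y}(x)$, and $(a)_+=\max(a,0)$. We fix $\epsilon\in(0,1]$ and $x_0\in\mathcal Y$.

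**Assumption 1.** The functions $f$ and $h(\cdot,\xi)$ are continuously differentiable near $\mathcal Y$. On $\mathcal Y$, their gradients are $1$-Lipschitz and have norm at most $1$. For a known $\Delta\ge1$, we have $f(x_0)-\inf_{\mathcal Y}f\le\Delta$ and $h(x_0,\xi)\le\Delta$ for all $\xi$.

Other gradient and Lipschitz bounds reduce to this case after dividing all functions by one constant.

**Assumption 2.** For a known $\Lambda\ge1$ and every $x\in\mathcal Y$, there is $d\in T_{\mathcal Y}(x)$ with $\|d\|\le1$ such that
$$\langle\nabla h(x,\xi),d\rangle\le-1/\Lambda\quad\text{whenever } h(x,\xi)\ge-\epsilon .$$

This is a uniform extended Mangasarian–Fromovitz condition, and it does not involve $\mathbf P$. It holds for convex constraints on a bounded set $\mathcal Y$ if some point of $\mathcal Y$ satisfies all of them with a fixed margin of at least $2\epsilon$. It also holds whenever the constraints share a slack variable that is unbounded above. In particular, it is automatic for the epigraph form of minimizing a maximum of smooth functions.

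For an integrable $\lambda:\Omega\to\mathbb R_+$, define
$$\operatorname{res}(x,\lambda)=\operatorname{dist}\big(0,\ \nabla f(x)+\mathbb E_\xi[\lambda(\xi)\nabla h(x,\xi)]+N_{\mathcal Y}(x)\big).$$
We call $\lambda$ *admissible at $x$* if $\lambda(\xi)=0$ whenever $h(x,\xi)<-\epsilon$. A point $x\in\mathcal Y$ is an **$(\epsilon,\tau)$-KKT point** if
$$\mathbf P(h(x,\xi)>0)\le\tau\quad\text{and}\quad\operatorname{res}(x,\lambda)\le\epsilon\ \text{ for some admissible }\lambda .$$
If $|\Omega|=m$ and $\tau<1/m$, such a point satisfies all constraints. We then call it a **feasible $\epsilon$-KKT point**.

For every $d\in T_{\mathcal Y}(x)$,
$$\langle\nabla f(x),d\rangle+\mathbb E_\xi[\lambda(\xi)\langle\nabla h(x,\xi),d\rangle]\ge-\operatorname{res}(x,\lambda)\|d\|. \tag{2}$$
Taking the direction of Assumption 2, we see that every admissible $\lambda$ satisfies
$$\mathbb E_\xi\lambda\le\Lambda(1+\operatorname{res}(x,\lambda)). \tag{3}$$

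## 3 Anchored moving ball algorithm

Fix $\tau\in(0,1)$. When $|\Omega|=m$, take $\tau=1/(2m)$. Set
$$\alpha=\frac{\epsilon}{400},\qquad\beta=\frac{18\Lambda}{\tau},\qquad\eta=\frac\alpha\omega,\qquad\kappa=\frac{\eta}{48\omega},\qquad s=\frac{\alpha\kappa}{20\Lambda^2}.$$
Here $\omega$ is the smallest positive integer with $2\beta e^{-\omega}\le\alpha$ and $2^{\omega-1}s\ge1$. Thus $\omega=\mathcal O(\log(2\Lambda/(\tau\epsilon)))$.

The iterations are grouped into epochs of length $2^K$, and we put $R=2^Ks$. The algorithm has two options.

- In Option I, which needs $|\Omega|=m$, $K$ is the largest integer with $R\le\min\{\kappa/(72\Lambda\alpha^{1/3}),\ \alpha\sqrt m/\Lambda\}$.
- In Option II, $K$ is the smallest integer with $2^K\ge8\Lambda^2/\alpha^2$.

In both cases $K\ge0$ and $R\le\kappa/\alpha\le1$, so $K+1\le\omega$. Since $\kappa\le\alpha$, Option I also satisfies
$$\max\{12\alpha R,\ R^2,\ \Lambda R^3/\alpha\}\le\kappa/6. \tag{4}$$

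Let $N$ be the smallest multiple of $2^{K+1}$ with $Ns\ge8\Lambda\Delta/\alpha$. Then $Ns\le9\Lambda\Delta/\alpha$. To allow an infeasible start, we shift the constraints by $\theta_k=2\Delta(1-2k/N)_+$. Note that $0\le\theta_k-\theta_{k+1}\le\alpha s/(2\Lambda)$.

The *anchors* of an index $k$ are $\lfloor k\rfloor_j=2^j\lfloor k/2^j\rfloor$ for $j=0,\dots,K$. Its *level* $\ell(k)$ is the largest $j\le K$ with $\lfloor k\rfloor_j=k$. Indices of level $K$ are *roots*, and the epoch of $k$ starts at the root $r(k)=\lfloor k\rfloor_K$. Any other index has the *parent* $\pi(k)=k-2^{\ell(k)}$, which is one of its anchors. For $p,q>0$, define
$$\sigma(u)=\frac1{1+e^{-u/\eta}},\qquad D(p,q)=\frac{(p-q)^2}{p+q},\qquad D'(p,q):=\frac{\partial D}{\partial p}=1-\frac{4q^2}{(p+q)^2}.$$
Each epoch uses *working functions* $\hat f$ and $\hat h$, specified below.

> **Algorithm 1 (AMB).** For $k=0,\dots,N-1$:
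>
> 1. Define $p_k(\xi)=\sigma(\hat h(x_k,\xi)-\theta_k)$ and
> $$\lambda_k=\beta p_k\Big(1+\frac{1-p_k}{6\omega}\sum_{j=0}^KD'(p_k,p_{\lfloor k\rfloor_j})\Big). \tag{5}$$
> 2. Compute an estimate $v_k$ of $\hat g_k=\nabla\hat f(x_k)+\mathbb E_\xi[\lambda_k\nabla\hat h(x_k,\xi)]$.
> 3. Choose $x_{k+1}\in\arg\min\{\langle v_k,y\rangle:\ y\in\mathcal Y,\ \|y-x_k\|\le s\}$.
>
> Return $x_{k+1}$, with $k$ uniform in $\{N/2,\dots,N-1\}$.

Without the sum, (5) is the multiplier of an ordinary smooth penalty. The sum raises the multiplier of a constraint whose value has risen since the anchors, and lowers it in the opposite case. At a root, $\lambda_r=\beta p_r$. We write $M_k=\mathbb E_\xi\lambda_k$.

**Option I.** At the root $r$, query all constraints at $x_r$ and set
$$\hat h(x,\xi)=h(x_r,\xi)+\langle\nabla h(x_r,\xi),x-x_r\rangle,\qquad\hat f=f+\mathbb E_\xi[\lambda_r(h-\hat h)].$$
The epoch stays in the ball of radius $R$ around $x_r$, and its multipliers need no further queries.

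Let $\nu\le2^K$ be the largest power of two with $\nu s\le\alpha/\Lambda$. Put $J=2^K/\nu$, so that $J\le2\sqrt m$. Start with $z_r=0$. At each later multiple $k$ of $\nu$ in the epoch, draw $b=\lceil JM_r/\Lambda\rceil$ independent indices with density $\lambda_r/M_r$ relative to $\mathbf P$, and set
$$z_k=z_{k-\nu}+\frac{M_r}b\sum_{i=1}^b\big(\nabla h(x_k,\xi_i)-\nabla h(x_{k-\nu},\xi_i)\big).$$
For any $k$ in the epoch, with $k'=\nu\lfloor k/\nu\rfloor$, use
$$v_k=\nabla f(x_{k'})+z_{k'}+\mathbb E_\xi[\lambda_k\nabla h(x_r,\xi)].$$

**Option II.** Take $\hat f=f$ and $\hat h=h$. This option uses a known majorant $\bar\lambda_k\ge\lambda_k$. When constraints can only be sampled from $\mathbf P$, take $\bar\lambda_k=7\beta/6$.

When $|\Omega|=m$, keep a center $y$ at which all constraints have been queried. Initially $y=x_0$, and $y$ moves to $x_k$ whenever $\|x_k-y\|>\sqrt\eta$. The majorant comes from the quadratic upper models of [1, 2]:
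$$\bar\lambda_k(\xi)=\tfrac76\beta\,\sigma\big(h(y,\xi)+\langle\nabla h(y,\xi),x_k-y\rangle+\tfrac12\|x_k-y\|^2-\theta_k\big). \tag{6}$$

Put $G_k(\xi)=\lambda_k(\xi)\nabla h(x_k,\xi)$ and $\gamma_k=\bar\lambda_k+\bar\lambda_{\pi(k)}$. Draw $b_k=\lceil2^{\ell(k)}\mathbb E_\xi\gamma_k/\Lambda\rceil$ independent indices with density $\gamma_k/\mathbb E_\xi\gamma_k$, and set
$$z_k=z_{\pi(k)}+\frac1{b_k}\sum_{i=1}^{b_k}\frac{\mathbb E_\xi\gamma_k}{\gamma_k(\xi_i)}\big(G_k(\xi_i)-G_{\pi(k)}(\xi_i)\big),\qquad v_k=\nabla f(x_k)+z_k .$$
At a root, the terms indexed by $\pi(k)$ are omitted. Each sample costs at most $K+1$ queries, one at each anchor of $k$.

We first record the basic properties of the rule (5).

**Lemma 1.** *Let Assumption 1 hold. For every $k$ and $\xi$:*

1. $\beta p_k/2\le\lambda_k\le7\beta p_k/6$.
2. *If $k$ is not a root, then $D(\lambda_k,\lambda_{\pi(k)})\le8\beta D(p_k,p_{\pi(k)})$.*
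3. *If $h(x_{k+1},\xi)<-\epsilon$, then $\lambda_k(\xi)\le\alpha$. If $\theta_k=0$ and $h(x_{k+1},\xi)>0$, then $\lambda_k(\xi)\ge\beta/6$.*

*Proof.* The first claim follows from $-3\le D'\le1$ and $K+1\le\omega$.

Next, $p\,\partial_pD'(p,q)=8pq^2/(p+q)^3\le2$. Hence, for any list of at most $\omega$ positive numbers $q_j$, the function
$$\varphi(p)=p+\frac{p(1-p)}{6\omega}\sum_jD'(p,q_j)\quad\text{satisfies}\quad|\varphi'|\le1+\frac{3+2}6\le2\ \text{ on }(0,1). \tag{7}$$
The indices $k$ and $\pi(k)$ have the same anchors for $j>\ell(k)$. For $j\le\ell(k)$, each is its own anchor, and $D'(p,p)=0$. So $\lambda_k=\beta\varphi(p_k)$ and $\lambda_{\pi(k)}=\beta\varphi(p_{\pi(k)})$ for the *same* function $\varphi$. This gives $|\lambda_k-\lambda_{\pi(k)}|\le2\beta|p_k-p_{\pi(k)}|$. Together with the first claim, it proves the second.

Finally, $|\hat h(x_k,\xi)-h(x_{k+1},\xi)|$ is at most $s+R^2/2$ in Option I and at most $s$ in Option II. Both bounds are at most $\eta/2$. The third claim now follows from $\sigma(-\alpha+\eta/2)\le e^{1/2-\omega}$ and $\sigma(-\eta/2)\ge1/3$. ∎

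## 4 Convergence analysis of AMB

Assumptions 1 and 2 hold throughout this section. We will use
$$\sigma'\le\sigma/\eta,\qquad\sigma(u+v)\le e^{|v|/\eta}\sigma(u),\qquad(\sqrt p-\sqrt q)^2\le D(p,q).$$
Let $\delta_k=\mathbb E_\xi D(\lambda_k,\lambda_{\pi(k)})$, with $\delta_k=0$ at roots. Let $H_{k,a}=\mathbb E_\xi(\sqrt{\lambda_k}-\sqrt{\lambda_a})^2$, and note that $M_a\le2M_k+2H_{k,a}$.

The *chain* of $k$ is $k,\pi(k),\pi(\pi(k)),\dots,r(k)$. The indices whose chain contains $a$ form the block $B_a=\{a,\dots,a+2^{\ell(a)}-1\}$. Blocks of the same level are disjoint.

**Lemma 2.** *For every index $a$,*
$$\sum_{k\in B_a}H_{k,a}\le2^{\ell(a)}\sum_{k\in B_a}\delta_k,\qquad M_a\le2^{1-\ell(a)}\sum_{k\in B_a}M_k+2\sum_{k\in B_a}\delta_k. \tag{8}$$

*Proof.* Fix $k\in B_a$, and let $i$ run over the part of its chain that precedes $a$. These indices have distinct levels, all below $\ell(a)$. The triangle inequality in $L^2(\mathbf P)$ and the Cauchy–Schwarz inequality give
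$$H_{k,a}\le\Big(\sum_i\sqrt{\delta_i}\Big)^2\le2^{\ell(a)}\sum_i2^{-\ell(i)}\delta_i .$$
Each $i$ lies in $2^{\ell(i)}$ chains, so summing over $k$ proves the first inequality. Averaging $M_a\le2M_k+2H_{k,a}$ over $B_a$ proves the second. ∎

Let $\rho_k$ be the residual at $x_{k+1}$ of the admissible multiplier $\lambda_k\mathbf 1\{h(x_{k+1},\cdot)\ge-\epsilon\}$. By (3) and Lemma 1,
$$M_k\le\Lambda(2+\rho_k). \tag{9}$$
Let $g_k=\nabla f(x_k)+\mathbb E_\xi[\lambda_k\nabla h(x_k,\xi)]$. Put $\hat M_k=M_{r(k)}$ in Option I and $\hat M_k=0$ in Option II, and define the error
$$\mathcal E_k=2\|v_k-\hat g_k\|+\|\hat g_k-g_k\|+2\alpha\hat M_k/\Lambda .$$
Sums over $k$ without a stated range run from $0$ to $N-1$. The next lemma is the main recurrence. The anchors produce the term $\kappa\delta_k$ on its left side.

**Lemma 3.** *Every run of AMB satisfies*
$$\sum_k(s\rho_k+\kappa\delta_k)\le2\Delta+s\sum_k\big(2\alpha(1+M_k/\Lambda)+\mathcal E_k\big). \tag{10}$$

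*Proof.* Let $\Phi(u)=\eta\ln(1+e^{u/\eta})$, so that $\Phi'=\sigma$. For each $\xi$, define
$$W_k(u)=\Phi(u)+8\kappa\sum_{j=0}^KD(\sigma(u),p_{\lfloor k\rfloor_j}).$$
Using the working functions of the epoch of $k$, put
$$u_k=\hat h(x_k,\xi)-\theta_k,\qquad u_k^+=\hat h(x_{k+1},\xi)-\theta_{k+1},$$
$$V_k=\hat f(x_k)+\beta\mathbb E_\xi W_k(u_k),\qquad V_k^+=\hat f(x_{k+1})+\beta\mathbb E_\xi W_k(u_k^+).$$
At a root, $V_k=f(x_k)+\beta\mathbb E_\xi\Phi(h(x_k,\xi)-\theta_k)$. We define $V_N$ by this formula.

*The step.* Since $8\kappa=\eta/(6\omega)$, we have $W_k'=\varphi\circ\sigma$ with $\varphi$ as in (7), and $\beta W_k'(u_k)=\lambda_k$. Also $|u_k^+-u_k|\le2s\le\eta/2$. Between these two points, therefore,
$$\beta W_k''\le4\beta p_k/\eta\le8\lambda_k/\eta .$$
The gradient of $\hat f$ is $(1+\hat M_k)$-Lipschitz. Taylor's inequality gives
$$V_k^+\le V_k+\langle\hat g_k,x_{k+1}-x_k\rangle+(1+M_k+\hat M_k)\frac{s^2}2+M_k\Big(\frac{\alpha s}{2\Lambda}+\frac{16s^2}\eta\Big).$$

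The optimality conditions of step 3 give $v_k+y+\mu(x_{k+1}-x_k)=0$ for some $y\in N_{\mathcal Y}(x_{k+1})$ and $\mu\ge0$. Moreover, $\mu=0$ unless $\|x_{k+1}-x_k\|=s$. Hence
$$\langle v_k,x_{k+1}-x_k\rangle\le-\mu s^2=-s\|v_k+y\|.$$
By smoothness and the third claim of Lemma 1,
$$\rho_k\le\|v_k+y\|+\|v_k-\hat g_k\|+\|\hat g_k-g_k\|+(1+M_k)s+\alpha .$$
Since $3s/2+16s/\eta\le\alpha/(2\Lambda)$, these inequalities combine to
$$V_k^+\le V_k-s\rho_k+s\big(2\alpha(1+M_k/\Lambda)+\mathcal E_k\big)-s\alpha\hat M_k/\Lambda. \tag{11}$$

It remains to compare $V_{k+1}$ with $V_k^+$.

*Case (i): $k+1$ is not a root.* The anchors with $j\le\ell(k+1)$ move to $k+1$, and their terms in the potential become zero. One of these anchors was $\pi(k+1)$. By Lemma 1,
$$V_{k+1}\le V_k^+-8\kappa\beta\,\mathbb E_\xi D(p_{k+1},p_{\pi(k+1)})\le V_k^+-\kappa\delta_{k+1}.$$

*Case (ii): $k+1$ is a root.* In Option II all anchor terms vanish, so $V_{k+1}\le V_k^+$.

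In Option I the working functions also change. Let $r=r(k)$, $p^+=\sigma(u_k^+)$, $D^+=D(p^+,p_r)$ and $\vartheta=(h-\hat h)(x_{k+1},\xi)$. Then $|\vartheta|\le R^2/2\le\eta/2$. We keep only the anchor term with $j=K$ and expand $\Phi(u_k^++\vartheta)$. This bounds $V_{k+1}-V_k^+$ by $\beta\mathbb E_\xi$ of
$$(p^+-p_r)\vartheta+\frac{p^+\vartheta^2}\eta-8\kappa D^+\ \le\ \frac{(p^++p_r)\vartheta^2}{8\kappa}-4\kappa D^+\ \le\ \frac{p_rR^4}{8\kappa}.$$
The first inequality uses Young's inequality and $\eta\ge16\kappa$. The second uses $p^+\le2p_r+2D^+$ and $R^2\le\kappa$. By (4),
$$V_{k+1}-V_k^+\le R\alpha M_r/\Lambda .$$
The last terms of (11), summed over the epoch, cancel this increase.

Finally, $u_0\le-\alpha$ gives $V_0\le f(x_0)+\beta\eta e^{-\omega}\le f(x_0)+1$, and $V_N\ge\inf_{\mathcal Y}f$. Summing over $k$ proves (10). ∎

Next we show that the gain $\kappa\sum_k\delta_k$ pays for the errors of both estimators.

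**Lemma 4.** *In both options,*
$$\mathbb E\sum_k\mathcal E_k\le13\alpha\,\mathbb E\sum_k(1+M_k/\Lambda)+\frac\kappa{2s}\,\mathbb E\sum_k\delta_k. \tag{12}$$

*Proof. Option I.* Condition on the past at the root $r$. Using $k'$ in place of $k$ causes an error of at most $(1+M_r)\nu s$. The sampling errors form a martingale with second moment at most
$$JM_r^2(\nu s)^2/b\le\alpha^2M_r/\Lambda .$$
So the conditional mean of $\|v_k-\hat g_k\|$ is at most $2\alpha(1+M_r/\Lambda)$.

Next, $g_k-\hat g_k=\mathbb E_\xi[(\lambda_k-\lambda_r)(\nabla h(x_k,\xi)-\nabla h(x_r,\xi))]$. By the Cauchy–Schwarz inequality,
$$\|g_k-\hat g_k\|\le R\sqrt{H_{k,r}}\big(2\sqrt{M_k}+\sqrt{H_{k,r}}\big)\le\frac{\alpha M_k}\Lambda+\Big(\frac{\Lambda R^2}\alpha+R\Big)H_{k,r}.$$
Using $M_r\le2M_k+2H_{k,r}$, we obtain
$$\mathbb E\,\mathcal E_k\le13\alpha\,\mathbb E(1+M_k/\Lambda)+\big(12\alpha+\Lambda R^2/\alpha+R\big)\mathbb EH_{k,r}.$$
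By (8), $\sum_{k\in B_r}H_{k,r}\le(R/s)\sum_{k\in B_r}\delta_k$. Now (4) gives (12).

*Option II.* Here $\hat g_k=g_k$. Let $\zeta_a$ be the centered error of the batch drawn at iteration $a$. If $a$ is not a root, then $\|x_a-x_{\pi(a)}\|\le2^{\ell(a)}s\le2^{\ell(a)-K}$, and so
$$\|G_a-G_{\pi(a)}\|^2\le2(\lambda_a-\lambda_{\pi(a)})^2+2\lambda_a^2\,4^{\ell(a)-K}.$$
Since $\gamma_a\ge\lambda_a+\lambda_{\pi(a)}$, the choice of $b_a$ gives
$$\mathbb E\|\zeta_a\|^2\le2\Lambda\,2^{-\ell(a)}\,\mathbb E\big(\delta_a+4^{\ell(a)-K}M_a\big).$$
The same bound holds at roots, because $\|G_a\|\le\lambda_a\le\gamma_a$.

The error $v_k-g_k$ is the sum of $\zeta_a$ over the chain of $k$. These terms are martingale differences, and each $a$ lies in $2^{\ell(a)}$ chains. Therefore
$$\mathbb E\sum_k\|v_k-g_k\|^2\le2\Lambda\,\mathbb E\sum_a\big(\delta_a+4^{\ell(a)-K}M_a\big)\le8\Lambda\,\mathbb E\sum_k\big(\delta_k+2^{-K}M_k\big).$$
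The last step applies (8) level by level, with $\sum_{\ell=0}^K4^{\ell-K}2^{1-\ell}\le4\cdot2^{-K}$ and $\sum_{\ell=0}^K4^{\ell-K}\le4/3$. To conclude, use
$$\mathcal E_k\le\alpha+\|v_k-g_k\|^2/\alpha,\qquad2^K\ge8\Lambda^2/\alpha^2,\qquad8\Lambda/\alpha\le\kappa/(2s).\qquad∎$$

**Theorem 5.** *Under Assumptions 1 and 2, AMB with either option returns an $(\epsilon,\tau)$-KKT point with probability at least $3/4$. Moreover, for each level $\ell$,*
$$\mathbb E\sum_kM_k\le3\Lambda N,\qquad2^K\,\mathbb E\sum_k\delta_k\le92N,\qquad2^\ell\,\mathbb E\sum_{k:\,\ell(k)=\ell}M_k\le190\Lambda N. \tag{13}$$

*Proof.* Combining (9), (10) and (12) gives
$$(1-15\alpha)s\,\mathbb E\sum_k\rho_k+\frac\kappa2\,\mathbb E\sum_k\delta_k\le2\Delta+45\alpha sN\le46\alpha sN .$$
Hence $\mathbb E\sum_k\rho_k\le48\alpha N$. The three bounds in (13) follow from (9), from $R\le\kappa/\alpha$ and from (8), respectively.

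At the output index, $\mathbb E\rho_k\le96\alpha\le\epsilon/4$. By Markov's inequality, $\rho_k\le\epsilon$ with probability at least $3/4$. On this event $M_k\le3\Lambda$. Since $\theta_k=0$, Lemma 1 gives
$$\mathbf P(h(x_{k+1},\xi)>0)\le6M_k/\beta\le\tau.\qquad∎$$

### 4.1 Complexity of AMB for finitely many constraints

**Theorem 6.** *Let Assumptions 1 and 2 hold and $|\Omega|=m$. Then AMB returns a feasible $\epsilon$-KKT point with probability at least $3/4$. With $\omega=\mathcal O(\log(2\Lambda m/\epsilon))$, its expected number of queries is*
$$\mathcal O\big(\Lambda^2\Delta\,(\sqrt m\,\epsilon^{-2}+\omega^2m\epsilon^{-5/3})\big)\quad\text{in Option I},$$
$$\mathcal O\big(\Lambda^3\Delta\,\omega^4\epsilon^{-3}+\Lambda\Delta\sqrt\omega\,m\epsilon^{-3/2}\big)\quad\text{in Option II}.$$

*Proof.* By Theorem 5, we only need to count queries.

An epoch of Option I costs at most $m+J(1+2b)\le7m+8mM_r/\Lambda$. By (13), the expected total is $\mathcal O(mN/2^K)=\mathcal O(m\Lambda\Delta/(\alpha R))$. The maximality of $K$ gives
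$$1/R=\mathcal O\big(\Lambda\omega^2\alpha^{-2/3}+\Lambda/(\alpha\sqrt m)\big),$$
which proves the first bound.

In Option II, the center moves at most $Ns/\sqrt\eta$ times, and each center costs $m$ queries. This gives the second term of the bound.

The quadratic model in (6) lies between $h(x_k,\xi)$ and $h(x_k,\xi)+\eta$. So $\lambda_k\le\bar\lambda_k\le7\lambda_k$ by Lemma 1. Since $M_{\pi(k)}\le2M_k+2\delta_k$, we get $\mathbb E_\xi\gamma_k\le21M_k+14\delta_k$. By (13), $\mathbb E\sum_kb_k=\mathcal O(\omega N)$. Each sample costs at most $\omega$ queries, and $N=\mathcal O(\Lambda^3\Delta\omega^2\epsilon^{-3})$. ∎

Theorem 6 counts queries only. Both options take $\epsilon^{-3}$ iterations up to logarithms, each with $\mathcal O(mn)$ arithmetic operations on the stored models, again up to logarithms.

AMB can also keep its iterates feasible, as the method of [2] does. If $h(x_0,\cdot)\le-\epsilon$, the proofs remain valid with $\theta_k\equiv0$. By Lemma 1 and (13), the probability that some iterate violates some constraint is then at most $6m\,\mathbb E\sum_kM_k/\beta\le mN\tau$. A smaller $\tau$ makes this probability small and affects the query bounds only through $\omega$.

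### 4.2 Complexity of AMB for sampled constraints

**Theorem 7.** *Let Assumptions 1 and 2 hold. Suppose that indices can be drawn from $\mathbf P$ and that a drawn constraint can be queried at several points. Then Option II returns an $(\epsilon,\tau)$-KKT point with probability at least $3/4$, using $\mathcal O(\Lambda^3\Delta\omega^4\tau^{-1}\epsilon^{-3})$ queries.*

*Proof.* Here $b_k=\mathcal O(2^{\ell(k)}/\tau)$ and $\sum_k2^{\ell(k)}\le\omega N$. Each sample costs at most $\omega$ queries, and Theorem 5 applies. ∎

Suppose in addition that the linear regularity condition of [1] holds: $\operatorname{dist}^2(x,\mathcal X)\le c\,\mathbb E_\xi(h(x,\xi))_+^2$ on $\mathcal Y$, where $\mathcal X\ne\emptyset$ is the feasible set. Since $(h(x,\xi))_+\le\operatorname{dist}(x,\mathcal X)$, every $(\epsilon,\tau)$-KKT point with $\tau<1/c$ then satisfies *all* constraints.

## 5 Lower complexity bounds

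We now allow an algorithm to choose each query point and each constraint using all previous answers.

**Theorem 8.** *There are universal constants $\Lambda_0,c_0,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Consider the problems that satisfy Assumptions 1 and 2 with $\Delta=1$ and $\Lambda=\Lambda_0$, in arbitrary dimension.*

1. *For every $m\ge1$, any randomized algorithm using at most $c_0(\sqrt m\,\epsilon^{-2}+m\epsilon^{-3/2})$ queries finds a feasible $\epsilon$-KKT point with probability at most $1/5$ on some such problem with $m$ constraints.*
2. *For every $\tau\in(0,1/7]$, any randomized algorithm using at most $c_0\tau^{-1}\epsilon^{-3}$ queries finds an $(\epsilon,\tau)$-KKT point with probability at most $1/5$ on some such problem.*

These bounds also apply, up to a factor $4$, to the expected cost of methods that succeed with probability $3/4$. Indeed, stopping such a method at four times its worst-case expected cost leaves a success probability of at least $1/2$.

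We construct problems with $\Lambda=1$ for which the bounds in Assumption 1 hold with a universal constant. Dividing all functions by that constant gives the normalization of the theorem and rescales $\epsilon$ by the same constant. Below, $C$ is a sufficiently large universal constant and $\epsilon\le1/16$.

### 5.1 The hard instances

Fix positive integers $p,q,n_0$ and a length $\varrho\in[\epsilon,1]$. Let $T=\lceil1/(\epsilon\varrho)\rceil$, and let $\Omega=\{1,\dots,p\}\times\{1,\dots,q\}$ carry the uniform distribution.

For each *stage* $t\le T$ and each $j\le p$, draw independently a uniform unit vector $e_{t,j}\in\mathbb R^{n_0}$ and a uniform index $i_{t,j}\in\{1,\dots,q\}$. The variables are vectors $w_{t,j}\in\mathbb R^{n_0}$ with $\|w_{t,j}\|\le\varrho/\sqrt p$, together with slack variables. All variables start at zero. Define
$$a_{t,j}=1-\frac{\sqrt p}\varrho\langle e_{t,j},w_{t,j}\rangle\in[0,2],\qquad a_t=\frac1p\sum_ja_{t,j},\qquad a_0=0,\quad a_{T+1}=1 .$$
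With $\psi(a)=(7/8-a)_+^2$ and $B=C^2\epsilon\varrho$, let
$$f_0(w)=-B\sum_{t=1}^T\psi(a_t)(3-a_{t-1}).$$
Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[3/4,\infty)$. With $A=C\epsilon\varrho$, put
$$c_t=\chi(a_{t-1})(1-\chi(a_t)),\qquad g_{j,i}(w)=A\,\frac{\sum_{t:\,i_{t,j}=i}c_ta_{t,j}}{1+\sum_tc_t}. \tag{14}$$

**Instance 1** (for $m\le1/\epsilon$). Take $p=m$, $q=1$ and $\varrho=\epsilon\sqrt m\le1/4$. The slacks are $u_0\ge0$ and $u_1,\dots,u_m\ge-1$, and
$$f=f_0+2u_0+\frac1m\sum_{j=1}^mu_j,\qquad h_j=g_{j,1}-u_0-u_j .$$

**Instance 2** (for any $m$). Take $p=1$, $q=m$, $\varrho=\sqrt\epsilon$ and $A'=C^2\epsilon$. With one slack $u\ge0$, let
$$f=f_0+u,\qquad h_i=A'\big(\sqrt{1+X_i}-1\big)-u,\qquad X_i=\sum_{t:\,i_{t,1}=i}(a_t-4a_{t-1})_+^2 .$$

**Instance 3** (for $\tau\le1/7$). Take $p=\lfloor\epsilon^{-2}\rfloor$, $q=\lfloor1/(7\tau)\rfloor$ and $\varrho=\epsilon\sqrt p\in[1/2,1]$. With one slack $u\ge0$, let
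$$f=f_0+u,\qquad h_{j,i}=g_{j,i}-u .$$

Increasing $u_0$ or $u$ lowers every constraint at unit rate, so Assumption 2 holds with $\Lambda=1$. Appendix A verifies the bounds of Assumption 1.

**Lemma 9.** *No point with $a_T>3/4$ is a feasible $\epsilon$-KKT point of Instance 1 or 2, or an $(\epsilon,\tau)$-KKT point of Instance 3.*

*Proof.* Suppose that such a point exists, with multiplier $\lambda$. We find a tangent direction that contradicts (2). Primes on functions denote derivatives along that direction.

First, $\mathbb E_\xi\lambda\le5/4$. In Instance 1, this follows from (2) by raising $u_1,\dots,u_m$ at unit rate. In the other instances, raise $u$.

Let $d^t$ have the components $\varrho e_{t,j}/\sqrt p-w_{t,j}$ in stage $t$, and zero elsewhere. This direction is tangent, $\|d^t\|^2\le2\varrho^2a_t\le4\varrho^2$, and along it $a_{t,j}'=-a_{t,j}$. Moreover,
$$\frac{\partial f_0}{\partial a_t}=B\big(2(7/8-a_t)_+(3-a_{t-1})+\psi(a_{t+1})\big)\ge0 .$$
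This derivative is at least $B/4$ if $a_t\le3/4$, and at least $B/64$ if $a_{t+1}\le3/4$.

*Case (i): some $t$ has $a_t\ge1/16$ and $\min(a_t,a_{t+1})\le3/4$.* Then $f_0'\le-B/1024$ along $d^t$.

In Instances 1 and 3, Appendix A gives $|g_{j,i}'|\le C_1A$ along $d^t$, with $C_1$ independent of $C$. For large $C$ we have $B/1024-2C_1A>2\epsilon\varrho$, which contradicts (2).

In Instance 2, let $t^*\ge t$ be the first index with $t^*=T$ or $a_{t^*+1}\le4a_{t^*}$. Since $a_t\ge1/16$ and no stage value exceeds $2$, we have $t^*\le t+2$. Use the direction $d^t+\dots+d^{t^*}$.

- The summands of $X_i$ with indices $t,\dots,t^*$ do not increase.
- The summand with index $t^*+1$ has zero derivative.
- The other summands do not change.

So every $h_i'\le0$, while $f'\le-B/1024$. The direction has norm at most $6\varrho$, which contradicts (2) for large $C$.

*Case (ii): there is no such $t$.* Let $t$ be the first index with $a_t\ge1/16$. Then all earlier stage values are below $1/16$, and $a_t,\dots,a_T$ all exceed $3/4$. Near the point, (14) reduces to
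$$g_{j,i}=\tfrac A2\,a_{t,j}\,\mathbf 1\{i=i_{t,j}\}.$$

*Instance 1.* If $u_0>0$, lowering $u_0$ contradicts (2), because $\mathbb E_\xi\lambda\le5/4$. So $u_0=0$, and feasibility gives $u_j\ge0$ for all $j$. Move along $d^t$ with $u_j'=-Aa_{t,j}/2$. All constraints stay constant, and $f'\le-3A/8$. The direction has norm at most $2\varrho+A\sqrt m$, and
$$\epsilon(2\varrho+A\sqrt m)\le2\epsilon\varrho+A/4<3A/8 .$$
This contradicts (2).

*Instance 2.* Since $a_t-4a_{t-1}>1/2$, feasibility gives $u\ge A'(\sqrt{5/4}-1)\ge A'/9$. On the support of $\lambda$, therefore,
$$A'(\sqrt{1+X_i}-1)\ge u-\epsilon\ge A'/10 .$$
Move along $d^1+\dots+d^t$ with $u'=-A'/10$. The summands with index above $t$ vanish near the point, so $X_i'=-2X_i$. Since $X/\sqrt{1+X}\ge\sqrt{1+X}-1$, we get $h_i'\le0$ on the support of $\lambda$.

With $S=a_1+\dots+a_{t-1}$, we have $f'\le-BS/4-A'/10$. The direction has norm at most
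$$\varrho\sqrt{2(S+2)}+A'/10\le\varrho(S+2)+A'/10 .$$
This contradicts (2) for large $C$.

*Instance 3.* Since $a_t>3/4$, more than $p/6$ indices $j$ have $a_{t,j}\ge1/2$. The corresponding constraints $(j,i_{t,j})$ have total probability above $1/(6q)>\tau$. At least one of them is satisfied, so $u\ge A/4$. On the support of $\lambda$, we get $g_{j,i}\ge A/4-\epsilon\ge A/8$.

Move along $d^t$ with $u'=-A/8$. Then $g_{j,i}'=-g_{j,i}$, so $h_{j,i}'\le0$ on the support of $\lambda$, and $f'\le-A/8$. The direction has norm at most $2\varrho+A/8$. This contradicts (2) for large $C$. ∎

### 5.2 The cost of reaching the last stage

**Lemma 10.** *Let $Q\le Tpq/10240$, and let $n_0$ be sufficiently large. In each instance, the output of a deterministic algorithm with at most $Q$ queries has $a_T>7/8$ with probability at least $4/5$.*

*Proof.* Suppose that $a_t,\dots,a_T$ all exceed $7/8$ at some point. Near this point, $f$ and the constraint $(j,i)$ agree with their *stage-$t$ truncations*. These are obtained by deleting all summands with index above $t$ and replacing $\psi(a_t)$ and $\chi(a_t)$ by zero. The truncations depend only on the data of earlier stages, on whether $i=i_{t,j}$, and, if so, on $e_{t,j}$.

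Run the algorithm against a simulated oracle that starts in stage $1$ and answers with the truncations of its current stage $t$. A query with index $(j,i_{t,j})$ *hits* the pair $(t,j)$, which then counts as revealed. Once more than $p/16$ pairs of stage $t$ have been hit, all pairs of that stage count as revealed, and the next stage begins. The simulation stops if stage $T$ is completed.

*The simulation is faithful.* As long as $(t,j)$ is unrevealed, the simulated run does not depend on $e_{t,j}$. For a uniform unit vector $e\in\mathbb R^{n_0}$ and a fixed $v$ with $\|v\|\le1$, the spherical cap bound [17, Lemma 2.2] gives
$$\Pr(\langle e,v\rangle\ge1/32)\le\exp(-n_0/2048).$$
Take a union bound over all pairs, all query points and the output. For large $n_0$, with probability at least $9/10$, each of these points has $a_{t,j}\ge31/32$ for every pair that is unrevealed when the point is chosen.

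On this event, the current and all later stage values are at least $(15/16)(31/32)>7/8$ at each such point. So the simulated answers are the true answers.

*The simulation is slow.* Call $(t,j)$ *lucky* if it is hit among the first $q/320$ queries of stage $t$ whose first index is $j$. Fix all data except $i_{t,j}$. Until the hit, the sequence of these queries does not depend on $i_{t,j}$. So the pair is lucky with probability at most $1/320$. By Markov's inequality, fewer than $Tp/32$ pairs are lucky with probability at least $9/10$.

Completing all stages requires hitting more than $Tp/16$ pairs. On the last event, more than $Tp/32$ of them are not lucky, and each uses more than $q/320$ queries of its own. This exceeds $Q$.

On the intersection of the two events, stage $T$ is not completed, and the true output has $a_T>7/8$. ∎

*Proof of Theorem 8.* Fix the random seed of the algorithm and apply Lemmas 9 and 10. Averaging over the seed shows that some realization of the instance has success probability at most $1/5$. In Instances 1, 2 and 3, the product $Tpq$ is at least a constant multiple of $\sqrt m\,\epsilon^{-2}$, $m\epsilon^{-3/2}$ and $\tau^{-1}\epsilon^{-3}$, respectively. For the first claim, use Instance 1 if $m\le1/\epsilon$ and Instance 2 otherwise. Instance 3 gives the second claim. ∎

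## 6 Conclusions

Under Assumptions 1 and 2, we have determined up to logarithms the dimension-free randomized query complexity of nonconvex constrained minimization in three regimes. It is $\sqrt m\,\epsilon^{-2}$ for $m\le\epsilon^{-2/3}$, it is $m\epsilon^{-3/2}$ for $m\ge\epsilon^{-3/2}$, and it is $\tau^{-1}\epsilon^{-3}$ for sampled constraints with violation probability $\tau\le1/7$. Anchoring makes the multipliers stable enough for variance reduction to apply to hard constraints. The exact complexity for $\epsilon^{-2/3}<m<\epsilon^{-3/2}$ remains open. We have not optimized the arithmetic cost or tested the method numerically.

## References

[1] N. K. Singh, I. Necoara. A stochastic moving ball approximation method for smooth convex constrained minimization. arXiv:2402.15016, 2024.

[2] A. Auslender, R. Shefi, M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.* 20, 2010.

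[3] D. Boob, Q. Deng, G. Lan. Level constrained first order methods for function constrained optimization. *Math. Program.* 209, 2025.

[4] L. Jin, X. Wang. A stochastic primal-dual method for a class of nonconvex constrained optimization. *Comput. Optim. Appl.* 83, 2022.

[5] X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. arXiv:2506.02504, 2025.

[6] Y. Cui, Q. Shi, X. Wang, X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[8] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

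[9] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.

[10] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

[11] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.

[12] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846, 2022.

[13] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

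[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[16] R. A. Polyak. Log-sigmoid multipliers method in constrained optimization. *Ann. Oper. Res.* 101, 2001.

[17] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
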